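# The price of output smoothness for robust exact differentiators of arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the causal estimation of $n$ derivatives of a signal with $|f^{(n+1)}|\le L$ under bounded noise of unknown amplitude. For every $n$, this paper constructs a robust exact differentiator whose outputs are locally Lipschitz after initialization and attain the optimal worst-case errors after a finite transient. This holds at all noise amplitudes for the highest derivative, and up to a tunable amplitude for the lower ones. For the lower ones, differentiable outputs cannot do the same. The estimate of $f^{(k)}$ is then required to have its derivative of order $m=n+1-k$ bounded by $\gamma>L$. The best accuracy constant under this constraint is determined exactly for $m\le2$. For $m\ge3$, its excess over the unconstrained optimum is $\rho^{1/(m-1)}+\rho^{m-1}$, with $\rho=L/(\gamma-L)$, up to factors depending only on $n$. For $n=1$, the minimal convergence time under noise is found among differentiators with the Lipschitz constant and noise-free convergence time of the design of Aldana-López et al.

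## I. Introduction

Feedback controllers often need derivatives of a signal that is measured only with noise. Sliding-mode differentiators [2], [3] supply them when a bound $L$ on a higher derivative is known. They are *exact*, meaning that they recover noise-free derivatives after a finite time, and *robust*, meaning that small noise changes their output only slightly. Two further features matter in a control loop: the worst-case error under noise of amplitude $N$, and the regularity of the output.

Seeber and Haimovich [4] showed that the best accuracy of an exact first-order differentiator is $2\sqrt{2NL}$, and attained it with an output that may be discontinuous. Aldana-López, Seeber, Haimovich and Gómez-Gutiérrez [1, Theorem 1] attained it with a $\gamma$-Lipschitz output, for any $\gamma>L$. For $|\dot f(0)|\le R_1$, their convergence time bound is

$$2\sqrt{2N/L}+\frac{R_1}{\gamma-L}.\tag{1}$$

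Allowing one jump at a time $t_0>0$, they obtain the bound $t_0$ if $2N\le Lt_0^2$, and otherwise (1) with $R_1$ replaced by $2N/t_0-\gamma t_0$.

More recently, Seeber and Haimovich [5] constructed optimal exact differentiators of every order. Their notion of optimality places no constraint on the regularity of the output. The tracking differentiators of Levant and Livne [6] have smooth outputs, but their analysis concerns the asymptotic order of the error rather than the best constant.

This paper studies accuracy and regularity together, and improves [1, Theorem 1] in three ways.

1. Theorem 1 extends it to every order. After a finite transient, the outputs match the optimal errors of [5], for noise up to a tunable amplitude.
2. Theorem 2 replaces the first-order convergence time bounds by the smallest ones compatible with the same Lipschitz constant and noise-free convergence time.
3. Theorem 3 treats estimates that are as smooth as the derivative they estimate. It shows that the lossless smoothing in [1] is particular to the highest derivative. It gives the exact loss for the next derivative and the sharp order of the loss for all others.

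Theorem 1 combines the filter idea of [1] with estimates of the kind provided by [5]. Theorem 3 needs two new constructions, which borrow the braking parabola of time-optimal control and Whitney's idea of blending local approximations on a variable scale [7]. The lower bounds build on the two-signal argument of [4, Proposition 3.3].

Section II states the problem and Section III contains the main results. Section IV treats sampled measurements, Section V gives numerical values, and Section VI concludes. Proofs are deferred to the Appendix.

**Notation:** $\|v\|_t=\sup_{0\le s\le t}|v(s)|$ and $x_+=\max\{x,0\}$. The sign function is set-valued, with $\operatorname{sign}(0)=[-1,1]$. Throughout, $1\le k\le n$, $\gamma>L>0$, and

$$m=n+1-k,\qquad \delta=\gamma-L,\qquad \rho=L/\delta,\qquad \tau_N=(N/L)^{1/(n+1)}.$$

## II. Preliminaries

### A. Performance measures

Let $\mathcal F_L$ be the set of $f\in C^n(\mathbb R_{\ge0})$ with $L$-Lipschitz $f^{(n)}$. For $\mathbf R=(R_0,\dots,R_n)$, let $\mathcal F_L^{\mathbf R}$ be the subset with $|f^{(j)}(0)|\le R_j$ for all $j$. Let $\mathcal E_N$ contain all functions bounded in modulus by $N$, measurable or not. A *differentiator* for $f^{(k)}$ is an operator $\mathcal D$ on $\bigcup_{L',N}(\mathcal F_{L'}+\mathcal E_N)$ such that $[\mathcal Du](t)$ depends only on $u|_{[0,t]}$. The first three definitions are adapted from [1], [4].

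**Definition 1 (Worst-case error).** The worst-case errors at time $t$ and from time $t$ are

$$E_N^{\mathbf R}(t)=\sup_{f\in\mathcal F_L^{\mathbf R},\,\eta\in\mathcal E_N}\big|[\mathcal D(f+\eta)](t)-f^{(k)}(t)\big|,\qquad M_N^{\mathbf R}(t)=\sup_{s\ge t}E_N^{\mathbf R}(s).$$

**Definition 2 (Exactness and robustness).** $\mathcal D$ is *exact in finite time* if for each $\mathbf R$ there is a $T$ with $M_0^{\mathbf R}(T)=0$. It is *exact from $T$* if this $T$ works for all $\mathbf R$. It is *robust from the beginning* if, for each $\mathbf R$, $\mathcal D(f+\eta)-\mathcal Df\to0$ as $N\to0$, uniformly over $t\ge0$, $f\in\mathcal F_L^{\mathbf R}$ and $\eta\in\mathcal E_N$.

**Definition 3 (Accuracy).** $\mathcal D$ has *accuracy bound* $C$ for noise below $\overline N\in(0,\infty]$ if there is a *convergence time function* $\hat{\mathcal T}(\mathbf R,N)$, continuous in $N$, with

$$M_N^{\mathbf R}\big(\hat{\mathcal T}(\mathbf R,N)\big)\le CL\tau_N^m\qquad\text{for all }\mathbf R\text{ and }N\in[0,\overline N).$$

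Taking $N=0$ shows that such a differentiator is exact in finite time. Locally bounded functions have continuous majorants. Hence, to obtain $\hat{\mathcal T}$, it suffices to find for each $\mathbf R$ and $N'<\overline N$ one time that works for all $N\le N'$.

**Definition 4 (Smoothness).** $\mathcal D$ is *$\gamma$-smooth from $t_0$* if every output $y$ belongs to $C^{m-1}([t_0,\infty))$ and $y^{(m-1)}$ is $\gamma$-Lipschitz there.

The target $f^{(k)}$ has this regularity with $L$ in place of $\gamma$. For $n=k=1$, Definition 4 is the Lipschitz property in [1].

### B. Optimal exact differentiation

Define the Landau–Kolmogorov function

$$\Omega_k(t,N)=\sup\{h^{(k)}(t):h\in\mathcal F_{2L},\ \|h\|_t\le N\},\qquad t>0.\tag{2}$$

Its basic properties are known, cf. [5, Section 4.1].

**Lemma 1.**

a) $\Omega_k$ is finite and continuous. It is concave and nondecreasing in $N$, and $\Omega_k(t,0)=0$.

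b) $(s/t)^k\,\Omega_k(s,N)\le\Omega_k(t,N)\le\Omega_k(s,N)$ for $0<s\le t$.

c) For $N>0$, $\Omega_k(t,N)=\omega_k(t/\tau_N)L\tau_N^m$. The function $\omega_k$ depends only on $n$ and $k$, is nonincreasing, and has a limit $c_k\ge1$ at infinity.

d) If $n=1$ and $\tilde T=\sqrt{2N/L}$, then $\Omega_1(t,N)=Lt+2N/t$ for $t\le\tilde T$, and $\Omega_1(t,N)=2\sqrt{2NL}$ for $t\ge\tilde T$.

For an input $u$ and $t>0$, set

$$a_k(t)=\sup_{g\in\mathcal F_L}\big[g^{(k)}(t)-\Omega_k(t,\|u-g\|_t)\big],\qquad b_k(t)=\inf_{g\in\mathcal F_L}\big[g^{(k)}(t)+\Omega_k(t,\|u-g\|_t)\big].$$

Define the base estimate and the smallest noise amplitude consistent with the data by

$$w_k(t)=\tfrac12\big(a_k(t)+b_k(t)\big),\qquad w_k(0)=0,\qquad \hat N(t)=\inf_{g\in\mathcal F_L}\|u-g\|_t.\tag{3}$$

**Lemma 2.** The estimate $w_k$ is finite, causal and Borel measurable. If $f\in\mathcal F_L$, $t>0$ and $\|u-f\|_t\le N$, then

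$$|w_k(t)-f^{(k)}(t)|\le\Omega_k(t,N)-G_k(t),\tag{4}$$

where $G_k(t)=\Omega_k(t,\hat N(t))-\frac12\Omega_k(t,2\hat N(t))\ge0$.

Formula (3) is an instance of McShane's extension [8], and the existence of optimal estimates of every order is due to [5]. Neither is claimed as new. The margin $G_k$ is recorded because Theorem 3 depends on it.

### C. Problem statement

Given $L$, but not $N$, the aims are to:

i) retain the error bounds $\Omega_k$ with locally Lipschitz outputs and robustness from the beginning;

ii) minimize the convergence time for $n=1$;

iii) determine $C_k(\gamma)$, the infimum of the accuracy bounds, for noise below some $\overline N>0$, of all differentiators for $f^{(k)}$ that are $\gamma$-smooth from some time.

## III. Continuous-time design

### A. Lipschitz outputs for arbitrary order

Choose $t_0\ge0$, $\gamma_n=\gamma$ and $\gamma_1,\dots,\gamma_{n-1}>0$. Let $y_k=0$ on $[0,t_0)$ and, with $y_{n+1}=0$,

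$$\dot y_k\in y_{k+1}-\gamma_k\operatorname{sign}(y_k-w_k),\qquad y_k(t_0)=w_k(t_0),\qquad k=n,\dots,1.\tag{5}$$

Solutions exist because the $w_k$ are measurable [9]. Monotonicity of the sign makes them unique in forward time, and hence causal. Put

$$\overline N_n=\infty,\qquad \overline N_k=\min_{k\le j<n}L\left(\frac{\gamma_j}{c_{j+1}L}\right)^{\frac{n+1}{n-j}}\quad(k<n).$$

**Theorem 1.** The differentiator (3), (5) has the following properties for each $k$.

a) On $[t_0,\infty)$, $y_n$ is $\gamma$-Lipschitz and $y_k$ is locally Lipschitz. For $f\in\mathcal F_L$ and $N<\overline N_k$, the error $y_k-f^{(k)}$ is Lipschitz on that whole interval.

b) There is a function $\hat{\mathcal T}(\mathbf R,N)>0$, continuous in $N\in[0,\overline N_k)$, such that

$$M_N^{\mathbf R}(t)\le\Omega_k(t,N)\qquad\text{for all }t\ge\hat{\mathcal T}(\mathbf R,N).$$

If $t_0>0$, then $\hat{\mathcal T}$ is independent of $\mathbf R$ and $y_k$ is exact from $t_0$.

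c) $y_k$ is robust from the beginning.

d) If $t_0>0$, the worst-case error of $y_n$ is, for all $\mathbf R$, $N$ and $t\ge t_0$,

$$E_N^{\mathbf R}(t)=\max_{t_0\le s\le t}\big[\Omega_n(s,N)-\delta(t-s)\big].\tag{6}$$

No differentiator for $f^{(n)}$ that is exact from $t_0$ and $\gamma$-smooth from $t_0$ has a smaller error for any such $\mathbf R,N,t$.

The next proposition shows that neither the bound in b) nor the regularity in a) can be improved while keeping the other. Its first part is a variant of the lower bounds in [4], [5].

**Proposition 1.** Let $\mathcal D$ be a differentiator for $f^{(k)}$ that is exact in finite time. Fix $\mathbf R$ and $N>0$.

a) $E_N^{\mathbf R}(t)\ge\Omega_k(t,N)$ for all sufficiently large $t$.

b) If $k<n$ and all outputs are differentiable on a common interval $(t_0,\infty)$, then $M_N^{\mathbf R}(t)>\Omega_k(t,N)$ for all sufficiently large $t$.

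For $k=n$, exactness alone rules out differentiable outputs.

### B. Minimal convergence time for order one

Let $n=1$ and $\tilde T=\sqrt{2N/L}$. Define

$$\mathcal T^*(\mathbf R,N)=\begin{cases}\max\left\{\tilde T,\ \dfrac{\sqrt{R_1^2+8\gamma N}-\sqrt{8LN}}{\gamma-L}\right\}&t_0=0,\\[3mm] \max\left\{\tilde T,\ t_0+\dfrac{L(\tilde T-t_0)^2}{(\gamma-L)t_0}\right\}&0<t_0<\tilde T,\\[3mm] t_0&t_0>0,\ t_0\ge\tilde T.\end{cases}\tag{7}$$

**Theorem 2.** Let $n=1$.

a) The differentiator (3), (5) has accuracy bound $2\sqrt2$ for all noise amplitudes, with convergence time function $\mathcal T^*$.

b) Let any differentiator be $\gamma$-smooth from $t_0$ and satisfy $M_0^{\mathbf R}(\mathcal T^*(\mathbf R,0))=0$ for all $\mathbf R$. Then, for all $\mathbf R$ and $N$,

$$M_N^{\mathbf R}(t)>2\sqrt{2NL}\qquad\text{whenever }t_0\le t<\mathcal T^*(\mathbf R,N).$$

For $t_0=N=0$, this holds without the assumption on $M_0^{\mathbf R}$.

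**Remark 1.** The noise-free times assumed in b) are $R_1/\delta$ and $t_0$, as in [1]. For $t_0=0$, the inequality $\sqrt{R_1^2+8\gamma N}\le R_1+\sqrt{8\gamma N}$ gives $\mathcal T^*\le\tilde T+R_1/\delta$. Thus (7) improves (1) by at least $\tilde T$. For $0<t_0<\tilde T$, the bound of [1] exceeds $\tilde T$, and it exceeds the second entry of the maximum by $2\gamma(\tilde T-t_0)/\delta$.

**Remark 2.** The proofs of Theorems 1 and 2 use only that $w_k$ is causal and measurable, vanishes at $0$, and has error at most $\Omega_k$. By [1, Proposition 1], they therefore also cover the differentiator of [1] with window length $\overline T$, for $N<L\overline T^2/2$.

### C. Smoother outputs

**Theorem 3.** For every $n$ and $\gamma>L$, the following hold.

a) $C_n(\gamma)=c_n$ and, if $n\ge2$,

$$C_{n-1}(\gamma)=c_{n-1}+\frac{c_n^2}{2}\,\frac{L}{\gamma-L}.\tag{8}$$

b) If $m\ge3$, there is a constant $K$ depending only on $n$ such that

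$$K^{-1}\big(\rho^{\frac1{m-1}}+\rho^{m-1}\big)\le C_k(\gamma)-c_k\le K\big(\rho^{\frac1{m-1}}+\rho^{m-1}\big).\tag{9}$$

c) Fix any $t_0>0$. Every constant larger than the value in a), or than the upper bound on $C_k(\gamma)$ in b), is the accuracy bound, for all noise amplitudes, of a differentiator that is $\gamma$-smooth from $t_0$, exact from $t_0$, and robust from the beginning. Its convergence time function is independent of $\mathbf R$.

For $m\ge2$, the differentiators in c) are limits of schemes with a step parameter $\Delta>0$. Their outputs $y^\Delta$ vanish on $[0,t_0)$ and start from

$$(y^\Delta)^{(j)}(t_0)=w_{k+j}(t_0),\qquad 0\le j\le m-1.\tag{10}$$

*Scheme for $m=2$.* The output brakes whenever it would overshoot the tolerance of some signal that could explain the data. Fix $\lambda>0$ and put

$$\Gamma_\lambda=\omega_{n-1}(\lambda)+\frac\rho2\big(\omega_n(\lambda)+1/\lambda\big)^2.$$

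Call $(g,\sigma)$ *compatible* at time $t$ if $g\in\mathcal F_L$, $0\le\sigma\le t/(2\lambda)$ and $\|u-g\|_t\le L\sigma^{n+1}$. An *upper alarm* occurs at $t$ if, for some compatible pair, $e=y^\Delta-g^{(n-1)}$ satisfies

$$\dot e(t)>-\frac{L\sigma}{\lambda}\qquad\text{and}\qquad e(t)+\frac{(\dot e(t)_+)^2}{2\delta}>\Gamma_\lambda L\sigma^2.\tag{11}$$

A *lower alarm* is defined in the same way with $-e$. The proof shows that the two never occur together. With $t_i=t_0+i\Delta$, set $\ddot y^\Delta$ on $[t_i,t_{i+1})$ equal to $-\gamma$ after an upper alarm at $t_i$, to $\gamma$ after a lower alarm, and to $0$ otherwise.

*Scheme for $m\ge3$.* The output is repeatedly blended into the latest prediction, over a step just long enough to respect the bound $\gamma$. Let $z$ be the output $y_n$ of (5) with gain $L+\delta/2$. For $0\le j\le m-2$, let $H_j$ be the polynomial of degree at most $2m-1$ whose derivatives of orders $0,\dots,m-1$ vanish at $0$ and $1$, except that $H_j^{(j)}(0)=1$. Put $\beta=2\sum_j\|H_j^{(m)}\|_1$.

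At an update time $t_i$, define the prediction $P_i$ by $P_i^{(m-1)}=z$ and $P_i^{(j)}(t_i)=w_{k+j}(t_i)$ for $j\le m-2$. Set

$$d_{ij}=(y^\Delta)^{(j)}(t_i)-w_{k+j}(t_i),\qquad s_i=\max\Big\{\Delta,\ \max_{0\le j\le m-2}\big(\beta|d_{ij}|/\delta\big)^{\frac1{m-j}}\Big\},\tag{12}$$

$$y^\Delta(t_i+x)=P_i(t_i+x)+\sum_{j=0}^{m-2}d_{ij}s_i^jH_j(x/s_i)\quad(0\le x\le s_i),\qquad t_{i+1}=t_i+s_i.\tag{13}$$

The pieces join with $m-1$ continuous derivatives. By (12), $|(y^\Delta)^{(m)}|\le(L+\delta/2)+\delta/2=\gamma$ a.e.

*Passage to the limit.* For a fixed input, the Arzelà–Ascoli theorem places the outputs $y^{1/q}$, $q\in\mathbb N$, in a compact metrizable subset of $C^{m-1}([t_0,\infty))$, with locally uniform convergence of all $m$ components. Fix a free ultrafilter on $\mathbb N$, and let $y$ be the limit along it. Then $y^{(m-1)}$ is $\gamma$-Lipschitz, and $y$ is the limit of a subsequence. The map $u\mapsto y$ is causal because each scheme is causal and the ultrafilter does not depend on $u$.

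## IV. Sample-based implementation

Theorem 2 also sharpens the sampled first-order result [1, Theorem 2]. Let $n=1$, let $\Delta$ be the sampling period, and let $t_0=i_0\Delta$. Suppose that estimates $v_i$ satisfy

$$|v_i-\dot f(i\Delta)|\le\Omega_1(i\Delta,N)+L\Delta/2,\qquad i\ge1.\tag{14}$$

By [1, Lemma 2], the adaptive difference quotient used there, with a window of $\bar k\ge2$ samples, satisfies (14) for $N\le L\Delta^2(\bar k-1)^2/2$. With $v_0=0$, the filter of [1] is

$$y_{i_0}=v_{i_0},\qquad y_i=y_{i-1}+\operatorname{sat}_{\gamma\Delta}(v_i-y_{i-1})\quad(i>i_0),$$

where $\operatorname{sat}_a$ clips to $[-a,a]$ and subscripts now index samples.

**Proposition 2.** If $f\in\mathcal F_L^{\mathbf R}$ and (14) holds, then $|y_i-\dot f(i\Delta)|\le2\sqrt{2NL}+L\Delta/2$ whenever $i\Delta\ge\mathcal T^*(\mathbf R,N)$.

In particular, the additional delay $3\Delta(\gamma-L/2)/(\gamma-L)$ in [1, Theorem 2] is not needed.

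## V. Numerical comparison

For the values $L=1$, $N=0.08$, $\gamma=1.96$ and $R_1=1$ used in [1], the continuous-time formulas give:

| Initialization | Bound in [1, Theorem 1] | Minimal time (7) |
|---|---|---|
| $t_0=0$ | 1.84 | 0.73 |
| $t_0=0.25$ | 0.96 | 0.40 |

For $n=2$, Matorin's sharp half-line constants [10] give $c_1=9\cdot12^{-1/3}$ and $c_2=2\cdot12^{1/3}$. By (8), the infimal accuracy of an exact estimate $y$ of $\dot f$ with $|\ddot y|\le\gamma$ is

$$12^{-1/3}\left(9+\frac{24L}{\gamma-L}\right)L^{1/3}N^{2/3}.$$

At $\gamma=2L$, this is $11/3$ times the unconstrained optimum.

## VI. Conclusions

At every order, optimal accuracy up to any prescribed noise amplitude is compatible with locally Lipschitz outputs and robustness from the beginning. Smoother outputs have a cost, which was determined exactly for $m=2$ and up to constant factors for $m\ge3$. The exact value of $C_k(\gamma)$ for $m\ge3$ is not obtained here. The results for $n\ge2$ describe what causal operators can achieve: the constructions optimize over the entire past, and Theorem 3 uses a nonconstructive limit. Efficient implementation is left open.

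## Appendix

### A. Auxiliary lemmata

**Lemma 3.** Let $e$ be locally absolutely continuous on $[s_0,\infty)$. Suppose that, a.e., $\dot e\in p-\gamma'\operatorname{sign}(e-\xi)$, $|p|\le\gamma'-\delta'$ and $|\xi|\le\Omega$, where $\delta'>0$ and $\Omega\ge0$ is continuous. Then

$$|e(t)|\le\max\Big\{|e(s_0)|-\delta'(t-s_0),\ \max_{s_0\le s\le t}\big[\Omega(s)-\delta'(t-s)\big]\Big\}.$$

*Proof.* Let $s$ be the last time in $[s_0,t]$ with $|e(s)|\le\Omega(s)$, or $s=s_0$ if there is none. A.e. on $(s,t]$, $e-\xi$ has the sign of $e$, so $|e|$ decreases at rate at least $\delta'$. ∎

**Lemma 4.** Let $s>0$, let $h\in\mathcal F_{2L}$ satisfy $\|h\|_s\le N$, and let $p$ be a polynomial of degree at most $n$. Put $g=p+h/2$. Let $f\in\mathcal F_L$ equal $p-h/2$ on $[0,s]$ and have $f^{(n+1)}=-L$ afterwards. Let $\eta\in\mathcal E_N$ equal $h$ on $[0,s]$ and $0$ afterwards.

Then $e=\mathcal D(f+\eta)-f^{(k)}$ equals $h^{(k)}$ at each $t\le s$ at which $\mathcal Dg=g^{(k)}$. If $\mathcal D$ is $\gamma$-smooth from $s$, then $e^{(m)}\ge-\delta$ a.e. on $[s,\infty)$.

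*Proof.* Since $f+\eta=g$ on $[0,s]$, causality gives the first claim. After $s$, $e^{(m)}\ge-\gamma+L$. ∎

The next lemma uses a theorem of Karlin [11], recalled in [12, Section 1]: one Zolotarev perfect spline solves the endpoint Landau problem for all intermediate derivatives at once. That is, for $s,N>0$ there is an $h_s\in\mathcal F_{2L}$ with $\|h_s\|_s\le N$ and $|h_s^{(j)}(s)|=\Omega_j(s,N)$ for $1\le j\le n$.

**Lemma 5.** Fix $N>0$. For all sufficiently large $s$, the sign of $h_s$ can be chosen so that $h_s^{(j)}(s)=\Omega_j(s,N)$ and $|h_s^{(j)}(0)|\le\Omega_j(1,N)$ for $1\le j\le n$.

*Proof.* Choose $\dot h_s(s)>0$. Suppose that $h_s^{(j)}(s)=\Omega_j(s,N)$ with $j<n$. For $0<t\le s$, Lemma 1b) gives $h_s^{(j)}(t)\le(s/t)^j\Omega_j(s,N)$, with equality at $t=s$. Hence $h_s^{(j+1)}(s)\ge-j\Omega_j(s,N)/s$. The right side tends to zero as $s\to\infty$, whereas $\Omega_{j+1}(s,N)$ has a positive limit. This excludes the negative sign for large $s$. The bounds at $0$ follow for $s\ge1$ by reversing time in (2). ∎

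### B. Proofs of all results

**Proof of Lemma 1.** For $h$ as in (2), the Taylor polynomial of degree $n$ at $t$ is bounded on $[0,t]$ by $N+2Lt^{n+1}/(n+1)!$. Its coefficients are therefore bounded, so $\Omega_k$ is finite. Convex combinations give concavity. Monotonicity in $N$ and $\Omega_k(t,0)=0$ are immediate.

Stretching $h$ to $h(\cdot\,s/t)$ and shifting it to $h(\cdot+t-s)$ give the two inequalities in b). The substitution $h=N\tilde h(\cdot/\tau_N)$ gives c), and a sinusoid shows that $c_k\ge1$. Continuity in $N$ follows from concavity and, at $N=0$, from c). Joint continuity then follows from b).

For d), let $N>0$. Taylor's formula gives $\dot h(t)\le2N/x+Lx$ for $0<x\le t$. Take $x=\min\{t,\tilde T\}$. For $t\le\tilde T$, equality holds for

$$h(x)=-N+(2N/t-Lt)x+Lx^2,$$

which increases from $-N$ to $N$ on $[0,t]$. For $t>\tilde T$, precede the extremal for $\tilde T$ by the constant $-N$. In both cases,

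$$\dot h(0)=(2N/t-Lt)_+.\tag{15}$$

∎

**Proof of Lemma 2.** Write $\Omega=\Omega_k(t,\cdot)$. By concavity, $\Omega(x)+\Omega(x')-\Omega(x+x')$ is nonnegative and nondecreasing in each variable. Let $g,\tilde g\in\mathcal F_L$ have distances $x,x'\ge\hat N(t)$ from $u$ on $[0,t]$. Then

$$g^{(k)}(t)-\tilde g^{(k)}(t)\le\Omega(x+x')\le\Omega(x)+\Omega(x')-2G_k(t).$$

Thus $a_k$ and $b_k$ are finite and $b_k-a_k\ge2G_k$. It follows that $w_k\le b_k-G_k\le f^{(k)}+\Omega(N)-G_k$ at $t$. The lower estimate is symmetric.

Causality is clear. The set $\mathcal F_L$ is separable for locally uniform convergence of derivatives up to order $n$. By continuity, the extrema defining $a_k$ and $b_k$ may be taken over one countable dense subset. For each $g$, the map $t\mapsto\|u-g\|_t$ is monotone, hence Borel. Therefore $w_k$ is Borel. ∎

**Proof of Theorem 1.** Let $e_k=y_k-f^{(k)}$ and $\xi_k=w_k-f^{(k)}$. Then $|e_{n+1}|\le L$ a.e., and

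$$\dot e_k\in e_{k+1}-\gamma_k\operatorname{sign}(e_k-\xi_k),\qquad|\xi_k(t)|\le\Omega_k(t,N).\tag{16}$$

*Items a) and b).* Fix $\mathbf R$ and $N'<\overline N_k$. All bounds below are uniform over $N\le N'$. Each initial error $|e_j(t_0)|$ is at most $R_j$ if $t_0=0$, and at most $\Omega_j(t_0,N')$ otherwise. By (16), the errors are thus uniformly bounded on bounded subintervals of $[t_0,\infty)$. For $t_0>0$, these bounds do not involve $\mathbf R$.

Proceed by downward induction on $k$. There are $T>t_0$ and $\delta'>0$ with $|e_{k+1}|\le\gamma_k-\delta'$ a.e. after $T$. For $k=n$, this holds because $\gamma>L$. For $k<n$, it follows from the induction hypothesis, since

$$\lim_{t\to\infty}\Omega_{k+1}(t,N')=c_{k+1}L\tau_{N'}^{n-k}<\gamma_k.$$

Increase $T$ until $k\Omega_k(T,N')/T\le\delta'$. Lemma 1b) and Bernoulli's inequality give $\Omega_k(s,N)-\delta'(t-s)\le\Omega_k(t,N)$ for $T\le s\le t$. Lemma 3 now yields

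$$|e_k(t)|\le\max\{|e_k(T)|-\delta'(t-T),\ \Omega_k(t,N)\}.$$

The first entry becomes negative after a uniformly bounded time, which proves the bound in b). If $t_0>0$ and $N=0$, then $y_k=f^{(k)}$, $1\le k\le n$, is the unique solution of (5) on $[t_0,\infty)$. Item a) follows from (5), (16) and the boundedness of $e_{k+1}$.

*Item c).* Let $D_k$ be the difference between the outputs for $f+\eta$ and for $f$, with $D_{n+1}=0$. By b), there is a $T>t_0$ such that $|D_k|\le\Omega_k(T,N)$ on $[T,\infty)$ for all $k$ and all small $N$.

Take $s=t_0$ if $t_0>0$, and any $s\in(0,T)$ otherwise. After time $s$, the two base estimates differ by at most $\Omega_k(s,N)$. Wherever $|D_k|$ exceeds this value, monotonicity of the sign gives $\frac{d}{dt}|D_k|\le|D_{k+1}|$. On $[t_0,s]$, $|\dot D_k|\le|D_{k+1}|+2\gamma_k$. Hence

$$\|D_k\|_T\le2\gamma_k(s-t_0)+\Omega_k(s,N)+T\|D_{k+1}\|_T.$$

Let $N\to0$ and then, if $t_0=0$, let $s\to0$. Downward induction proves c).

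*Item d).* Lemma 3 with $s_0=t_0$ gives the upper bound in (6). For the lower bound, consider any differentiator as in d) and any $s\in[t_0,t]$. Apply Lemma 4 with $p$ equal to half the Taylor polynomial of $h$ at $0$. Then $f$ has zero initial data, and $e(t)\ge h^{(n)}(s)-\delta(t-s)$. Take the supremum over $h$ and $s$. ∎

**Proof of Proposition 1.** Apply Lemma 4 with $h=h_s$ from Lemma 5 and $p$ equal to half its Taylor polynomial at $0$. Then $f$ has zero initial data, and those of $g$ are bounded independently of $s$. By exactness, $\mathcal Dg=g^{(k)}$ from a time $T$ independent of $s$. For all large $s$, therefore,

$$e=h_s^{(k)}\quad\text{on }[T,s].\tag{17}$$

In particular $e(s)=\Omega_k(s,N)$, which proves a). Under the assumptions of b), $e$ is differentiable at $s$, and (17) gives $\dot e(s)=\Omega_{k+1}(s,N)>0$. Thus $e$ exceeds $\Omega_k(s,N)$ immediately after $s$. ∎

**Proof of Theorem 2.** First let $N=0$. For $t_0>0$, Theorem 1b) gives a), and b) is vacuous. For $t_0=0$, Lemma 3 gives $|e(t)|\le(R_1-\delta t)_+$. Conversely, the inputs $\pm(R_1t+Lt^2/2)$ produce the same output at time $0$. For a $\gamma$-Lipschitz output, one of the two errors is therefore at least $R_1-\delta t$.

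Now let $N>0$ and write $\Omega=\Omega_1(\cdot,N)$. Put $t_*=t_0$ if $t_0>0$. Otherwise, let $t_*$ be the positive root of $\gamma t_*^2+R_1t_*=2N$, so that $t_*<\tilde T$. Since $\Omega$ is convex, for $t\ge t_*$,

$$\Phi(t):=\max_{t_*\le s\le t}[\Omega(s)-\delta(t-s)]=\max\{\Omega(t),\ \Omega(t_*)-\delta(t-t_*)\}.$$

We claim that, on $[t_*,\infty)$, the differentiator (5) has $E_N^{\mathbf R}\le\Phi$, while every differentiator in b) has $E_N^{\mathbf R}\ge\Phi$. For $t_0>0$, this is Theorem 1d).

For $t_0=0$, the error of (5) satisfies

$$|e(t_*)|\le R_1+(\gamma+L)t_*=\Omega(t_*),$$

so Lemma 3 gives the upper bound. For the lower bound, take $s\in[t_*,t]$ and the extremal $h$ for $\Omega(s)$ from the proof of Lemma 1d). By (15) and $2N/s\le R_1+\gamma s$, we have $0\le\dot h(0)\le R_1+\delta s$. In Lemma 4, choose $p$ so that

$$f(0)=0,\qquad\dot f(0)=-\min\{R_1,\dot h(0)\}.$$

Then $f\in\mathcal F_L^{\mathbf R}$ and $0\le\dot g(0)\le\delta s$. The assumed noise-free convergence time gives $[\mathcal Dg](s)=\dot g(s)$. Hence $e(t)\ge\Omega(s)-\delta(t-s)$, proving the claim.

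It remains to solve $\Phi(t)\le2L\tilde T=2\sqrt{2NL}$ for $t\ge t_*$. If $t_*\ge\tilde T$, this always holds. Otherwise, it holds precisely when

$$t\ge\max\big\{\tilde T,\ t_*+(\Omega(t_*)-2L\tilde T)/\delta\big\}.$$

For $t_0>0$, use $\Omega(t_0)-2L\tilde T=L(\tilde T-t_0)^2/t_0$. For $t_0=0$, use $\delta t_*+\Omega(t_*)=R_1+2\gamma t_*=\sqrt{R_1^2+8\gamma N}$. Both give (7). Times $t<t_*$ in b) are covered because $M_N^{\mathbf R}$ is nonincreasing. ∎

**Proof of Theorem 3.**

***Lower bounds.*** Let $\mathcal D$ be $\gamma$-smooth from some time and have accuracy bound $C$ for noise below $\overline N$. Fix $N\in(0,\overline N)$ and use the signals leading to (17), with $s$ sufficiently large. Since $e$ is $C^{m-1}$ near $s$,

$$e^{(j)}(s)=\Omega_{k+j}(s,N)\ge c_{k+j}L\tau_N^{m-j},\qquad0\le j\le m-1.$$

Moreover, $e^{(m)}\ge-\delta$ after $s$. Taylor's formula at time $s+x\tau_N$ gives

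$$C\ge\max_{x\ge0}\left[\sum_{j=0}^{m-1}c_{k+j}\frac{x^j}{j!}-\frac{x^m}{\rho\,m!}\right].\tag{18}$$

For $m=1$ and $m=2$, the maximum equals the value in a). For $1\le j<m$, the maximum of $x^j/j!-x^m/(\rho\,m!)$ is a positive constant times $\rho^{j/(m-j)}$. Taking $j=1$ and $j=m-1$ in (18) proves the lower bound in (9).

***Upper bound for $m=1$.*** Theorem 1 gives the accuracy bound $\omega_n(\lambda)$ from time $\max\{\hat{\mathcal T},\lambda\tau_N\}$, with all properties in c). Let $\lambda\to\infty$.

***Upper bound for $m=2$.*** Since $\Gamma_\lambda$ tends to the value in (8) as $\lambda\to\infty$, it suffices to prove c) with the constant $\Gamma_\lambda$.

*Step 1: the alarms exclude each other.* Suppose that, at time $t$, $(g,\sigma)$ raises an upper alarm and $(\tilde g,\tilde\sigma)$ a lower one. Let $h=\tilde g-g$ and $s=(\sigma^{n+1}+\tilde\sigma^{n+1})^{1/(n+1)}$. Then

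$$\|h\|_t\le Ls^{n+1},\qquad\max\{\sigma,\tilde\sigma\}\le s\le t/\lambda,\qquad s^2\le\sigma^2+\tilde\sigma^2.$$

Lemma 1 gives $h^{(n-1)}(t)\le\omega_{n-1}(\lambda)Ls^2$ and $h^{(n)}(t)\le\omega_n(\lambda)Ls$.

Put $p=\dot y^\Delta(t)-g^{(n)}(t)$ and $q=\tilde g^{(n)}(t)-\dot y^\Delta(t)$. Then $p+q=h^{(n)}(t)$ and, by (11), $p,q>-Ls/\lambda$. Consequently $p_++q_+\le(\omega_n(\lambda)+1/\lambda)Ls$. Adding the second conditions of the two alarms yields

$$\Gamma_\lambda L(\sigma^2+\tilde\sigma^2)<h^{(n-1)}(t)+\frac{p_+^2+q_+^2}{2\delta}\le\Gamma_\lambda Ls^2,$$

a contradiction.

*Step 2: invariance.* Let $u=f+\eta$ with $\eta\in\mathcal E_N$, and write $\tau=\tau_N$. The pair $(f,\tau)$ is compatible from $T=\max\{t_0,2\lambda\tau\}$ on. For the limit output, put

$$e=y-f^{(n-1)},\qquad U=e+\frac{(\dot e_+)^2}{2\delta},\qquad r=\Gamma_\lambda L\tau^2.$$

Consider a compact interval after $T$ on which $U>r$ and $\dot e>-L\tau/\lambda$. Along the convergent subsequence, (11) holds throughout this interval for small $\Delta$. Thus $\ddot y^\Delta=-\gamma$ there, except on an initial piece of length at most $\Delta$. Passing to the limit gives, after $T$,

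$$\ddot e\le-\delta\quad\text{a.e. where }U>r\text{ and }\dot e>-L\tau/\lambda.\tag{19}$$

Since $\dot U=\dot e+\dot e_+\ddot e/\delta$, it follows that $\dot U\le0$ a.e. where $U>r$. Hence $U\le r$ persists once it holds, and it implies $e\le r$. By Step 1, the same reasoning applies to $-e$.

*Step 3: convergence.* If $2\lambda\tau\le t_0$, then (4) and (10) give $U(t_0)\le r$, and likewise for $-e$. So $|e|\le r$ on $[t_0,\infty)$. All outputs vanish before $t_0$, so this also proves exactness from $t_0$ and robustness from the beginning.

Otherwise, as long as $U>r$, (19) drives $\dot e$ to at most $-L\tau/\lambda$ and keeps it there. From then on, $\dot U\le-L\tau/\lambda$. Thus $U\le r$ holds from the time

$$T+\frac{(\dot e(T)+L\tau/\lambda)_+}{\delta}+\frac{\lambda(U(T)-r)_+}{L\tau}.$$

The initial errors are bounded by (4), $|\ddot e|\le\gamma+L$, and $\tau>t_0/(2\lambda)$. This time is therefore bounded for bounded $N$, independently of $f$ and $\eta$. The same holds for $-e$.

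***Upper bound for $m\ge3$.*** Below, $K$, $K_1$ and $K_2$ depend only on $n$, and $K$ may change from line to line. Put

$$\theta=\max\{\rho,\rho^{1/m}\},\qquad\kappa=\tfrac12\big(1-2^{-k/(n+1)}\big)c_k.$$

Choose $\lambda\ge1$ so large that

$$2^{-k/(n+1)}\omega_k(\lambda)\le c_k-\kappa,\qquad\omega_k(\lambda)\le c_k+\rho^{1/(m-1)}.\tag{20}$$

Without noise, $z$ and the $w_j$ are exact, all $d_{ij}$ vanish, and $y^\Delta=f^{(k)}$ on $[t_0,\infty)$.

Now fix $N'>0$, and let $u=f+\eta$ with $\eta\in\mathcal E_N$ and $0<N\le N'$. Write $\tau=\tau_N$ and $e=y^\Delta-f^{(k)}$, and assume $\Delta\le\min\{1,\theta\tau\}$. The numbers $\hat\tau_i=\tau_{\hat N(t_i)}$ are nondecreasing in $i$ and at most $\tau$.

By Theorem 1b), there is a time $T\ge\max\{t_0,2\lambda\tau_{N'}\}$, depending only on $N'$ and the parameters, such that

$$|z(t)-g^{(n)}(t)|\le\omega_n(1)L\sigma\tag{21}$$

whenever $t\ge T$, $g\in\mathcal F_L$ and $\|u-g\|_t\le L\sigma^{n+1}\le N'$. Here causality allows replacing $u$ by $g$ after $t$. If $2\lambda\tau_{N'}\le t_0$, Theorem 1d) permits $T=t_0$.

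*Step 1: prediction errors.* Suppose that $t_i\ge T$, $g\in\mathcal F_L$ and $\|u-g\|_{t_{i+1}}\le L\sigma^{n+1}\le N'$. By (4), $|w_{k+j}-g^{(k+j)}|\le\omega_{k+j}(1)L\sigma^{m-j}$ at $t_i$ and $t_{i+1}$. Integrating (21) gives

$$\big|(P_i-g^{(k)})^{(j)}(t_i+x)\big|\le KL\sigma(\sigma+x)^{m-1-j}\tag{22}$$

for $0\le x\le s_i$ and $0\le j\le m-1$. These derivatives of $y^\Delta$ and $P_i$ agree at $t_{i+1}$, so

$$|d_{i+1,j}|\le KL\sigma(\sigma+s_i)^{m-1-j}.\tag{23}$$

*Step 2: step lengths.* With $p=m-j\in\{2,\dots,m\}$, the entries defining $s_{i+1}$ in (12), other than $\Delta$, are at most $(K\rho\sigma(\sigma+s_i)^{p-1})^{1/p}$. If $s_i\le\sigma$, this is at most $K\theta\sigma$. If $s_i>\sigma$, it is at most

$$\big(4^{p-1}K\rho\sigma\,(s_i/2)^{p-1}\big)^{1/p}\le\max\{4^{p-1}K\rho\sigma,\ s_i/2\}.$$

The infimum of the values $\sigma$ allowed in Step 1 is $\hat\tau_{i+1}$. Hence, for some $K_1\ge1$ and all $t_i\ge T$,

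$$s_{i+1}\le\max\{B_{i+1},\,s_i/2\},\qquad B_i:=\max\{\Delta,\,K_1\theta\hat\tau_i\}.$$

Let $l$ be the first index with $t_l\ge T$. From that index on, the steps at least halve until $s_i\le B_i$. This inequality then persists, because $B_i$ is nondecreasing. Thus there is an $l'\ge l$ with

$$t_{l'}\le t_l+2s_l,\qquad s_i\le B_i\le K_1\theta\tau\quad\text{for all }i\ge l'.\tag{24}$$

By (4), (10) and $|e^{(m)}|\le\gamma+L$, every step satisfies $s_i\le S(t_i)$ for a nondecreasing function $S$ that depends only on $N'$ and the parameters. In particular, $t_l\le T+S(T)$ and $s_l\le S(T+S(T))$. Therefore $t_{l'+2}\le T'$ for a time $T'$ independent of $f$, $\eta$, $N\le N'$ and $\Delta$.

*Step 3: use of the margin.* Let $A=\omega_k(\lambda)L\tau^m$. For $t_i\ge T$, Lemma 1c) and (20) give

$$G_k(t_i)\ge\big(c_k-2^{-k/(n+1)}\omega_k(\lambda)\big)L\hat\tau_i^m\ge\kappa L\hat\tau_i^m.$$

By (4), $\xi_i=w_k(t_i)-f^{(k)}(t_i)$ then satisfies

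$$|\xi_i|\le A-\kappa L\hat\tau_i^m.\tag{25}$$

Let $i\ge l'+1$, $0\le x\le s_i$ and $V=L\tau^{m-1}(1+\theta)^{m-2}$. Apply Step 1 with $(g,\sigma)=(f,\tau)$. By (22) and (24), $P_i-f^{(k)}$ changes by at most $KVx$ between $t_i$ and $t_i+x$. For $j\ge1$, we have $|H_j(v)|\le Kv^j$ on $[0,1]$. Together with (23) and (24), this gives

$$|d_{ij}s_i^jH_j(x/s_i)|\le KL\tau^{m-j}(1+\theta)^{m-1-j}x^j\le KVx.$$

Since $d_{i0}=e(t_i)-\xi_i$, formula (13) yields, with $H=H_0(x/s_i)$,

$$\big|e(t_i+x)-He(t_i)-(1-H)\xi_i\big|\le K_2Vx.\tag{26}$$

The polynomial $H_0$ satisfies

$$1-H_0(v)=\frac{\int_0^v\zeta^{m-1}(1-\zeta)^{m-1}\,d\zeta}{\int_0^1\zeta^{m-1}(1-\zeta)^{m-1}\,d\zeta}\in[v^m,1],\qquad0\le v\le1,$$

where the lower bound follows by substituting $\zeta=v\zeta'$ in the numerator. Combining this with (25) and (26) gives

$$|e(t_i+x)|-A\le H\big(|e(t_i)|-A\big)+K_2Vx-\kappa L(x\hat\tau_i/s_i)^m.\tag{27}$$

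By (24), either $s_i=\Delta$ or $s_i\le K_1\theta\hat\tau_i$. In the first case, the last two terms of (27) sum to at most $K_2V\Delta$. In the second case, writing $x=K_1\theta\tau v$ bounds their sum by

$$X=L\tau^m\max_{0\le v\le1}\big[K_1K_2\theta(1+\theta)^{m-2}v-\kappa v^m\big].$$

For $\rho\le1$, the maximum is at most $K\theta^{m/(m-1)}=K\rho^{1/(m-1)}$. For $\rho>1$, it is at most $K\rho^{m-1}$.

*Step 4: conclusion.* At $x=s_i$ we have $H=0$, so (27) gives $|e(t_{i+1})|\le A+X+K_2V\Delta$. Inserting this into (27) for the following step gives

$$|e(t)|\le A+2X+2K_2V\Delta\qquad\text{for all }t\ge T'.\tag{28}$$

Let $\Delta\to0$ along the convergent subsequence and use (20). The limit differentiator has accuracy bound $c_k+K(\rho^{1/(m-1)}+\rho^{m-1})$ for all noise amplitudes, with a convergence time independent of $\mathbf R$.

Finally, suppose that $2\lambda\tau_{N'}\le t_0$ and take $T=t_0$. By (10), all $d_{0j}$ vanish, so $s_0=\Delta$ and $l=l'=0$. Then (27) also holds for $i=0$, and $|e(t_0)|\le A$. Thus (28) holds on all of $[t_0,\infty)$, which proves robustness from the beginning. ∎

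**Proof of Proposition 2.** Let $e_i=y_i-\dot f(i\Delta)$ and $\xi_i=v_i-\dot f(i\Delta)$. Without saturation, $e_i=\xi_i$. With positive saturation, $e_{i-1}+\delta\Delta\le e_i\le\xi_i$, and negative saturation is symmetric. Hence

$$|e_i|\le\max\{|\xi_i|,\ |e_{i-1}|-\delta\Delta\}.$$

For $N=0$, iterating from $i_0$ proves the claim. For $N>0$, take $t_*$ and $\Phi$ from the proof of Theorem 2, and let $j=\lfloor t_*/\Delta\rfloor$. Then $|e_j|\le\Omega_1(t_*,N)+L\Delta/2$. This follows from (14) if $t_0>0$, and from $|e_j|\le R_1+(\gamma+L)j\Delta$ if $t_0=0$. Iterating from $j$ gives $|e_i|\le\Phi(i\Delta)+L\Delta/2$ for $i\Delta\ge t_*$. Finally, $\Phi\le2\sqrt{2NL}$ from $\mathcal T^*$ on. ∎
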